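\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\tb}{\bar t}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf The Computational Price of Borrowing Information:\\ Mixing Times of Marginal Gibbs Samplers\\ for Competing Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bayesian nonparametric models for competing risks are fitted by a marginal Gibbs sampler, which moves one observation at a time through a nested random partition. We bound its mixing time for Dykstra--Laud and Ornstein--Uhlenbeck mixture hazards with fixed hyperparameters. Under a hierarchical generalized gamma prior whose stability parameters have product at most $1/3$, the sampler mixes from every starting point in a number of iterations polynomial in the sample size $n$, with probability tending to one. This holds for a fixed number $D$ of causes and censored data on a bounded interval, provided the true mixing densities are bounded away from zero and infinity and either all or none of the hazards vanish at the origin. The worst case is different: for $D$ between a constant and a small power of $n$, we construct datasets on which the sampler needs $n^{cD}$ iterations. On the same datasets, independent priors give polynomial mixing with an exponent free of $D$. For independent gamma priors, this is true of every dataset on a fixed interval whose first event time is at least an inverse power of $n$.
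\end{abstract}

\section{Introduction}

In a competing risks study, each subject fails from one of $D$ causes, and some causes may be observed only rarely. It is then natural to let the cause--specific hazard rates share information. Del Sole, Lijoi and Pr\"unster (2026), henceforth DLP, do so by modeling the hazards as kernel mixtures with respect to hierarchical completely random measures (hCRMs). They obtain explicit estimates of survival functions, incidence functions and prediction curves, conditionally on a latent nested partition. The partition is integrated out by a marginal Gibbs sampler, so every reported estimate relies on the convergence of this chain. DLP assess convergence through diagnostics, and in their study of increasing sample sizes they scale the burn--in linearly with $n$. They also call for a better probabilistic understanding of information borrowing in this setting.

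This paper addresses the computational side of that question. We ask whether the sampler converges in polynomial time, and whether the hierarchy affects the answer.

\subsection{Approaches to posterior computation}

Mixture hazards go back to Dykstra and Laud (1981) and Lo and Weng (1989). Their partition structure was developed by Ishwaran and James (2004) and James (2005), and extended to hCRMs by Camerlenghi, Lijoi and Pr\"unster (2021). For monotone hazards, Ho (2006) reduced the sum over partitions to a sum over lattice paths. The sampler of DLP is a relative of the Chinese restaurant franchise sampler of Teh et al.\ (2006).

Quantitative results on samplers for mixtures mostly concern other models. Petrone, Roberts and Rosenthal (1999) studied convergence rates for Dirichlet process mixtures, with bounds that deteriorate rapidly with $n$. Tosh and Dasgupta (2014) and Jonasson (2017) gave examples of slow mixing for finite Gaussian mixtures and for latent Dirichlet allocation. Mou et al.\ (2019) proved polynomial mixing of a specially designed chain, for a power posterior in a symmetric two--component mixture. Ascolani, Manildo and Zanella (2026) compared samplers for mixtures and derived a scaling limit, under the prior of a finite mixture, which suggests that the marginal sampler needs order $n^2$ single updates. Franzolini and Gaffi (2026) bounded the cost of one iteration of slice samplers. We know of no published polynomial bound on the mixing time of a franchise--type sampler, or of the marginal sampler for mixture hazards.

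\subsection{Main results}

We consider the Dykstra--Laud and Ornstein--Uhlenbeck kernels, with all hyperparameters fixed, and prove three results.

The first concerns the hierarchical generalized gamma prior with stability parameters $\sigma\sigma_0\le1/3$ and fixed $D$. If the data are sampled from hazards with comparable, strictly positive mixing densities (Definition~\ref{def:H}), then with probability tending to one the sampler mixes in polynomial time from every starting point. These hazards are not finite mixtures, so the proof cannot rely on the chain settling on a bounded number of clusters.

The second shows that no polynomial bound with an exponent free of $D$ holds for all datasets. For $D_0\le D\le n^c$, there are datasets on which the hierarchical sampler needs $n^{cD}$ iterations.

The third shows that the hierarchy is responsible. With independent priors we give a bound valid for every dataset, which does not involve $D$. It is polynomial on the datasets just mentioned. For gamma priors on a fixed time interval, it is always polynomial in $n$ and the reciprocal of the first event time.

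The upper bounds use the canonical path method with complementary configurations of Jerrum and Sinclair (1989). The new step is to draw the paths in the space of mixing measures, where the log--likelihood is concave. The lower bound embeds in survival data the bottleneck for independent sets of a random bipartite graph, familiar from Dyer, Frieze and Jerrum (2002).

\subsection{Outline}

Section~\ref{sec:model} describes the model and the sampler. Section~\ref{sec:upper} states the polynomial bound for the hierarchical prior, and Section~\ref{sec:compare} compares dependent and independent priors. Technical lemmas and all proofs are in the Supplementary Material, whose sections carry the prefix `S'.

\section{Latent partition and marginal sampler}\label{sec:model}

The data are $(T_i,\Delta_i)_{i=1}^n$, with $0<T_i\le\tb$ for a fixed $\tb$ and $\Delta_i\in\{0,1,\dots,D\}$. The value $\Delta_i=0$ denotes censoring. Let $\I=\{i:\Delta_i\neq0\}$, assumed nonempty, and set
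\[
T_{\min}=\min_{i\in\I}T_i,\qquad \bar n=\max\{n,\,1/T_{\min},\,2\}.
\]
The cause--specific hazards are
\[
h_\delta(t)=\int k(t;x)\,\mu_\delta(dx),\qquad k(t;x)=\gamma\,e^{-\kappa(t-x)}\,\ind_{\{x\le t\}},
\]
with $\gamma>0$ and $\kappa\ge0$. The Dykstra--Laud kernel has $\kappa=0$ and the Ornstein--Uhlenbeck kernel has $\gamma=\sqrt{2\kappa}$. Only the restrictions of the $\mu_\delta$ to $[0,\tb]$ matter.

For $\beta,\beta_0,\theta>0$ and $\sigma,\sigma_0\in[0,1)$, let
\[
\rho(ds)=\frac{s^{-1-\sigma}e^{-\beta s}}{\Gamma(1-\sigma)}\,ds,\qquad
\rho_0(ds)=\frac{s^{-1-\sigma_0}e^{-\beta_0 s}}{\Gamma(1-\sigma_0)}\,ds .
\]
Under the \emph{hierarchical prior}, the root $\mu_0$ is a CRM with intensity $\rho_0(ds)\,\theta\,dx$. Given $\mu_0$, the measures $\mu_1,\dots,\mu_D$ are independent CRMs with intensity $\rho(ds)\,\mu_0(dx)$. Under the \emph{independent prior}, they are independent CRMs with intensity $\rho(ds)\,\theta\,dx$. The Laplace exponent and cumulants of $\rho$ are
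\[
\psi(u)=\frac{(\beta+u)^\sigma-\beta^\sigma}{\sigma},\qquad
\tau(q;u)=\frac{\Gamma(q-\sigma)}{\Gamma(1-\sigma)}\,(\beta+u)^{\sigma-q},
\]
with $\psi(u)=\log(1+u/\beta)$ if $\sigma=0$. Those of $\rho_0$ are denoted by $\psi_0$ and $\tau_0$. Put $\Psi(u)=\psi_0(D\psi(u))$ and
\[
K(x)=\sum_{i=1}^n\int_0^{T_i}k(s;x)\,ds,\qquad B(x)=\beta+K(x),\qquad B_0(x)=\beta_0+D\psi(K(x)).
\]

As in DLP, each jump of $\mu_\delta$ carries its own mark, and each $i\in\I$ has a latent location $X_i\le T_i$ and a latent mark $Z_i$. Observations with the same mark form a \emph{table}; they share their cause and their location. The state $\omega$ consists of the resulting nested partition of $\I$ and the distinct locations $X_j^*$. Let $r_j$ be the number of tables at $X_j^*$ and $q_{j1},\dots,q_{jr_j}$ their sizes. By Theorem 5 and Section 7.3 of DLP, the posterior law of $\omega$ is
\begin{equation}\label{eq:pi}
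\pi(d\omega)\propto\prod_{i\in\I}k(T_i;X_i)\,\prod_j\Big\{\tau_0\big(r_j;D\psi(K(X_j^*))\big)\prod_{l=1}^{r_j}\tau\big(q_{jl};K(X_j^*)\big)\,\theta\,dX_j^*\Big\}.
\end{equation}
Under the independent prior, every location has one table and the factors $\tau_0$ are absent.

One \emph{iteration} of the marginal sampler (DLP, Section 6.1) has two parts. First, the pairs $(X_i,Z_i)$, $i\in\I$, are drawn in a fixed order from their full conditionals. Then comes the acceleration step, in which the $X_j^*$ are drawn from their conditional law given the nested partition. Write $P$ for the transition kernel of one iteration.

\begin{definition}
The \emph{mixing time} $\tmix$ is the least $t$ such that $\|P^t(\omega,\cdot)-\pi\|_{\rm TV}\le1/4$ for every state $\omega$.
\end{definition}

\noindent After $l\,\tmix$ iterations, the total variation distance is at most $2^{-l}$. The same bound then applies to the bias of any function of $\omega$ with values in $[0,1]$, such as the conditional prediction curves and survival functions of DLP.

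\section{Polynomial mixing under the hierarchical prior}\label{sec:upper}

\begin{definition}\label{def:H}
The data satisfy the \emph{sampling assumption} if they are i.i.d.\ and the following hold.
\begin{itemize}
\item[(i)] The true cause--specific hazards are $h^0_\delta(t)=\gamma e^{-\kappa t}G^0_\delta(t)$, where each $G^0_\delta\ge0$ has a continuous and strictly positive derivative on $[0,\tb]$.
\item[(ii)] Either $h^0_\delta(0)=0$ for all $\delta$, or $h^0_\delta(0)>0$ for all $\delta$.
\item[(iii)] Censoring is independent, all subjects still at risk at $\tb$ are censored at $\tb$, and $\Prob(T_1=\tb)>0$.
\end{itemize}
\end{definition}

\noindent Condition (i) says that $(h_\delta^0)'+\kappa h_\delta^0$ is continuous and positive. When $\kappa>0$, the hazards need not be monotone.

\begin{theorem}\label{th:upper}
Consider the hierarchical prior with $\sigma\sigma_0\le1/3$, with $D$ and all hyperparameters fixed. Under the sampling assumption there is a constant $C$, depending on the prior, the kernel and the law of the data, such that
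\[
\Prob\big(\tmix\le n^{C}\big)\longrightarrow1\qquad\text{as }n\to\infty .
\]
\end{theorem}

\noindent The theorem covers the gamma hCRM, the inverse Gaussian hCRM, and the values $\sigma=\sigma_0=1/4$ used by DLP.

The proof connects two independent posterior draws of the mixing measures by a path, which replaces one draw by the other from left to right. The difficulty is at the junction. The cumulative measures must remain increasing, and all causes must be switched together, because they share their locations. We divide time into about $(n/\log n)^{1/3}$ blocks, chosen so that rebuilding one block costs only a power of $n$. The junction then occupies a bounded number of blocks, provided both draws are within a bounded number of blocks of the truth. A separate local repair shows that the remaining draws create no bottleneck. The condition $\sigma\sigma_0\le1/3$ controls the cost of removing the small jumps from a block.

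The exponent given by the proof is large, and the theorem does not justify a linear burn--in. It does not cover the hyperpriors on $\theta$ and on the kernel parameters that DLP use in their applications. Nor does it cover hazards that vanish at the origin at different orders, such as Weibull hazards with different shapes.

\section{Dependent versus independent priors}\label{sec:compare}

We now treat the data as deterministic.

\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $D_0$ with the following property. Fix $\tb$, the kernel and the hyperparameters, with any $\sigma,\sigma_0\in[0,1)$. For all large $n$ and all $D_0\le D\le n^c$, there is a dataset with $n$ observations, $D$ causes and $T_{\min}\ge1/(\gamma n)$, for which the hierarchical prior gives
\[
\tmix\ge n^{cD}.
\]
\end{theorem}

\noindent In the construction, the hazard of each cause must jump at one of two candidate times. Regard the candidate times as vertices and the causes as edges. The occupied locations must then form a vertex cover. The hierarchical prior charges once for each location, however many causes use it, and therefore favors small covers. Our graph has two distant small covers, and every route between them passes through a much larger one. The datasets are adversarial: they are heavily censored and concentrated on a short time interval.

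With independent priors, this obstruction disappears.

\begin{theorem}\label{th:indep}
Under the independent prior, for every $D$ and every dataset,
\[
\tmix\le C\,\bar n^{\,C_*}\,(n+1)^{2\theta\int_0^{\tb}B(x)^\sigma dx}.
\]
Here $C_*$ is an absolute constant, and $C$ depends only on $\tb$, the kernel and the hyperparameters. In particular, $\tmix\le C\,\bar n^{\,C_*}(n+1)^{2\theta\tb}$ for gamma priors, that is, when $\sigma=0$.
\end{theorem}

\begin{corollary}\label{cor:sep}
Fix $\tb$, the kernel and the hyperparameters. For all large $n$, there is a dataset with $D=\lfloor n^c\rfloor$ causes on which $\tmix\ge\exp(n^c)$ under the hierarchical prior and $\tmix\le n^{C}$ under the independent prior. The constant $c>0$ is absolute and $C$ does not depend on $n$.
\end{corollary}

\noindent Thus the sharing of locations, which is how the hierarchy borrows information, can turn a polynomial computation into a stretched exponential one. We do not know whether, for each fixed $D$, the hierarchical sampler mixes in polynomial time on every dataset.

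\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{definition}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thedefinition}{S\arabic{definition}}

\begin{center}{\LARGE Supplementary Material}\end{center}

\noindent Unnumbered constants $c,C$ are positive, may change from line to line, and do not depend on $n$.

\section{Marked measures and preliminary lemmas}

A \emph{marked measure} $H=(H_1,\dots,H_D)$ is a vector of finite, purely atomic measures, whose atoms have locations in $[0,\tb]$ and distinct marks. An atom of mass $s$ at $x$ has \emph{weight} $e^{\kappa x}s$. Let $G_\delta(t)$ be the weight of $H_\delta$ on $[0,t]$, and $|H|=\sum_\delta G_\delta(\tb)$. Write $H(K)=\sum_\delta\int K\,dH_\delta$. The formula
\[
Q_H(d\omega)=e^{-H(K)}\prod_{i\in\I}k(T_i;X_i)\,H_{\Delta_i}(dX_i,dZ_i)
\]
defines a measure on the states $\omega$, whose total mass $L(H)$ is the likelihood. Let $N_\delta$ be the counting measure of the events of type $\delta$, and put
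\[
Y(t)=\#\{i:T_i\ge t\},\qquad A(dt)=\gamma e^{-\kappa t}\,Y(t)\,dt .
\]
Up to an additive constant,
\begin{equation}\label{eq:loglik}
\log L(H)=\sum_{\delta=1}^D\Big\{\int\log G_\delta\,dN_\delta-\int G_\delta\,dA\Big\},
\end{equation}
which is concave in $H$. Under the probability $P_H=Q_H/L(H)$, the pairs $(X_i,Z_i)$ are independent.

We write $\E$ for expectation under the prior of the marked measure $\mu$, and set $\Z=\E L(\mu)$. We write $\E_n$ and $\Prob_n$ for the joint posterior. Under it, $\mu$ has density $L/\Z$ with respect to the prior, and $\omega\mid\mu\sim P_\mu$. Both expectations also average over any auxiliary randomness. We use two results of DLP for the hierarchical prior.

\begin{itemize}
\item[(F1)] (Theorem 5.) The measure $\E Q_\mu=\Z\pi$ equals the right side of \eqref{eq:pi} multiplied by $\exp\{-\theta\int\Psi(K(x))\,dx\}$. This formula holds for general jump intensities $\rho$.
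\item[(F2)] (Theorem 7.) Given $\omega$, the root is a CRM with intensity $e^{-D\psi(K(x))s}\rho_0(ds)\,\theta\,dx$, plus independent ${\rm Gamma}(r_j-\sigma_0,B_0(X_j^*))$ jumps at the $X_j^*$. Given also the root, $\mu_\delta$ is a CRM with intensity $e^{-K(x)s}\rho(ds)\,\mu_0(dx)$, plus an independent ${\rm Gamma}(q_{jl}-\sigma,B(X_j^*))$ jump for each table of cause $\delta$.
\end{itemize}

\noindent For the independent prior, the corresponding statements are due to James (2005). In them $\mu_0(dx)$ is replaced by $\theta\,dx$, and for each cause $\Psi$ is replaced by $\psi$.

Let $P_if$ be the conditional expectation of $f$ under $\pi$, given the state with observation $i$ removed. For bounded $f$, define
\[
F_f=\sum_{i\in\I}(f-P_if)^2,\qquad \En(f)=\pi(F_f),\qquad g(H)=P_H(f).
\]
The first lemma uses the projection argument of Gaitonde and Mossel (2024).

\begin{lemma}\label{lem:mix}
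Suppose that $\Var_\pi f\le\Gamma\,\En(f)$ for all bounded $f$, with $\Gamma\ge1$. Then $\tmix\le C\,\Gamma n^3\log\bar n$. Under the independent prior, $C$ does not depend on $D$.
\end{lemma}

\begin{proof}
The $P_i$ and the acceleration step are orthogonal projections in $L^2(\pi)$. Number the updates $1,\dots,n'$, where $n'\le n$. For a centered $f$, put $f_0=f$ and $f_i=P_if_{i-1}$. Since $f_i$ is in the range of $P_i$,
\[
\|f-P_if\|^2\le\|f-f_i\|^2\le n\sum_l\|f_l-f_{l-1}\|^2=n\big(\|f\|^2-\|f_{n'}\|^2\big).
\]
Hence an iteration multiplies the squared norm of a centered density by at most $1-1/(\Gamma n^2)$.

After the first acceleration step, the density of the chain with respect to $\pi$ is at most $1/\pi_{\min}$, where $\pi_{\min}$ is the smallest probability of a nested partition. Restricting all locations to $(0,T_{\min})$ shows that the integral of the right side of \eqref{eq:pi} is at least $\bar n^{-Cn}$ for each partition. It is also at most $C^n(n!)^2$, and there are at most $n^{2n}$ partitions. So $\log(1/\pi_{\min})\le Cn\log\bar n$, and the claim follows.
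\end{proof}

Call $H$ and $H'$ \emph{adjacent through} $H^+$ if $H,H'\le H^+$ as measures and both $(H^+-H)(K)$ and $(H^+-H')(K)$ are at most $1$. Note that
\begin{equation}\label{eq:dom}
H\le H^+,\quad (H^+-H)(K)\le1\qquad\Longrightarrow\qquad Q_H\le e\,Q_{H^+}.
\end{equation}

\begin{lemma}\label{lem:path}
{\rm(a)} Let $H^{(0)},\dots,H^{(R)}$ have likelihood at least $L_*>0$. Suppose consecutive terms are adjacent through measures $H^+$ with $Q_{H^+}(F_f)\le Q_*$. Then
\[
L_*\,\big(g(H^{(0)})-g(H^{(R)})\big)^2\le4eR^2Q_* .
\]
{\rm(b)} If $\Prob_n(\mu\in\Reg\mid\omega)\ge1/2$ for every $\omega$, then for every constant $u$,
\[
\pi\big((f-u)^2\big)\le2\En(f)+2\E_n\big[(g(\mu)-u)^2\ind_{\Reg}\big].
\]
\end{lemma}

\begin{proof}
The pairs $(X_i,Z_i)$ are independent under $P_H$, and $P_if$ does not depend on the $i$th pair. The inequality of Efron and Stein (1981) therefore gives
\begin{equation}\label{eq:ES}
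L(H)\Var_{P_H}f\le Q_H(F_f).
\end{equation}
For adjacent $H,H'$, Jensen's inequality, \eqref{eq:dom} and \eqref{eq:ES} give
\[
L(H)\big(g(H)-g(H^+)\big)^2\le Q_H\big((f-g(H^+))^2\big)\le e\,Q_{H^+}(F_f),
\]
and likewise for $H'$. Summing along the path proves (a). For (b), the left side is at most $2\E_n[(f-u)^2\ind_\Reg]$. Condition on $\mu$, and use $\E_n\Var_{P_\mu}f\le\En(f)$, which follows from \eqref{eq:ES}.
\end{proof}

Our paths use two operations. A \emph{carrier} is an extra atom with a prescribed cause, a prescribed weight and a new mark. Its location is uniform on a prescribed interval of length $h\le1$, independently of everything else. Next, give every atom of a prior draw an independent uniform label in $\{1,\dots,n^3\}$. To \emph{fade} an interval with parameters $(l,\zeta)$, where $\zeta\in[0,1]$, is to delete its atoms with label below $l$ and to multiply its atoms with label $l$ by $\zeta$.

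\begin{lemma}\label{lem:moment}
Let $\nu$ be drawn from the hierarchical prior, with $D$ fixed, and let $J$ be an interval. Obtain $H$ from $\nu$ by fading a subinterval of $J$, deleting all atoms in the rest of $J$, and adding $r$ carriers of weight at most $w$. All parameters are nonrandom. Then, for large $n$ and every $F\ge0$,
\[
\E Q_H(F)\le\exp\Big(1+\theta\int_J\Psi(K(x))\,dx\Big)\,\big(Cn^4e^{\beta w}/h\big)^{r}\;\Z\,\pi(F).
\]
\end{lemma}

\begin{proof}
We compare the densities of $\E Q_H$ and $\E Q_\nu$ at a state $\omega$. The former is a sum over the ways of attributing locations of $\omega$ to carriers, of which there are at most $(n+1)^r$. Fix one, and apply (F1) separately on disjoint intervals. The ratio of the exponential factors is at most $\exp(\theta\int_J\Psi(K))$. A location attributed to $\nu$ contributes ratio $1$ if it lies outside $J$, and ratio $0$ if it lies in the deleted part.

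On the faded interval, given the root, $H_\delta$ is a CRM with jump intensity $p\rho+n^{-3}\rho_\zeta$. Here $p=1-l/n^3$, and $\rho_\zeta\le\rho$ is the image of $\rho$ under $s\mapsto\zeta s$. Its cumulants are at most $(p+n^{-3})\tau$, and its Laplace exponent is at least $p\psi$. A location with $r_j$ tables therefore contributes a ratio at most
\[
\Big\{\frac{(p+n^{-3})(\beta_0+D\psi)}{\beta_0+pD\psi}\Big\}^{r_j}\le\Big(1+\frac{D\psi}{\beta_0n^3}\Big)^{r_j},\qquad\psi=\psi(K(X_j^*))\le Cn .
\]
Since $\sum_jr_j\le n$, the product of these ratios is at most $e$.

An unused carrier contributes at most $1$. A carrier of mass $s\le w$ at $x$, used by $q$ observations, contributes
\[
h^{-1}s^qe^{-K(x)s}\le h^{-1}e^{\beta w}\,q!\,B(x)^{-q}.
\]
The corresponding factor in \eqref{eq:pi} is $\theta\,\tau(q;K(x))\,B_0(x)^{\sigma_0-1}$. We have $q!\,\Gamma(1-\sigma)/\Gamma(q-\sigma)\le q^2/(1-\sigma)$, as well as $B\ge\beta$ and $B_0\le Cn$. The ratio is thus at most $Cn^3e^{\beta w}/h$.
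\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:upper}}

Put $\lambda=\log n$, and take $n$ large throughout.

\paragraph{Step 1: blocks.}
Let $t_*=0$ if the true hazards vanish at the origin, and $t_*=1$ otherwise. Let $m=\lceil(n/\lambda)^{1/3}\rceil$. Choose $0=t_0<\dots<t_m=\tb$ so that the numbers $(t_*+t_b)^{2/3}$ are equally spaced. The blocks $I_b=[t_{b-1},t_b)$ have length at most $C(\lambda/n)^{1/3}$. Define
\[
y_{b\delta}=G^0_\delta(t_b),\qquad
\ell_{b\delta}(G)=\int_{I_b}\log\frac{G}{y_{b\delta}}\,dN_\delta-\int_{I_b}(G-y_{b\delta})\,dA .
\]
We drop the subscript $\delta$ when discussing a single cause. The next lemma, proved in Section~\ref{sec:regular}, contains all that we need to know about the data.

\begin{lemma}\label{lem:regular}
There are constants $c_1,C_1,a_0$ such that the following hold with probability tending to one, for all causes and all blocks.
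\begin{itemize}
\item[{\rm(R1)}] No event occurs at any $t_b$. Moreover, $T_{\min}>n^{-2}$, $Y(\tb)\ge c_1n$, and
\[
\sum_{i\in\I}\{1+n(\tb-T_i)\}^{-1}\le C_1\lambda .
\]
\item[{\rm(R2)}] $\ell_b(G)\le C_1\lambda$ for every nondecreasing $G\ge0$.
\item[{\rm(R3)}] For every integer $a\ge a_0$, whenever the indices lie in $\{1,\dots,m\}$,
\[
\ell_b(y_{b+a-2})-\ell_b(y_{b+a-1})\ge c_1\sqrt a\,\lambda,\qquad
\ell_b(y_{b-a+1})-\ell_b(y_{b-a})\ge c_1\sqrt a\,\lambda .
\]
\end{itemize}
\end{lemma}

Fix such data. By (F2), and because $B^\sigma/B_0$ is bounded,
\[
\E_n\big[|\mu|\,\big|\,\omega\big]\le C\Big(1+\sum_{i\in\I}\frac1{B(X_i)}\Big).
\]
Now $K(X_i)\ge cn(\tb-T_i)$, so (R1) bounds the right side by $C\lambda$. Hence Lemma~\ref{lem:path}(b) applies to $\Reg=\{|\mu|\le C_2\lambda\}$, for a suitable $C_2$. Set $w=3C_2\lambda$.

\paragraph{Step 2: surgeries.}
Attach to each $t_b$ one carrier for each cause. It is located in $(t_b-h,t_b)$, or in $(0,h)$ if $b=0$, where $h=n^{-3}$. Let $\nu$ be a labeled measure with $|\nu|\le w$. An \emph{$s$--surgery} of $\nu$ acts on at most $s$ consecutive blocks. It fades at most one of them and deletes the atoms in the others. It also gives weights in $[0,w]$ to the carriers attached to their end points.

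Round $\zeta$ and the carrier weights up to multiples of $n^{-2}$. Since $K\le Cn$, this adds at most $1$ to $H(K)$. Let $Q^*_s(\nu;F)$ be $e$ times the sum of $Q_H(F)$ over all rounded choices of the parameters. By \eqref{eq:dom},
\begin{equation}\label{eq:sup}
Q_H(F)\le Q^*_s(\nu;F)\qquad\text{for every $s$--surgery $H$ of $\nu$ and every }F\ge0 .
\end{equation}
There are at most $n^{Cs}$ rounded choices. Since $\sigma\sigma_0\le1/3$, we have $\Psi(K)\le Cn^{1/3}$, and so $\int_{I_b}\Psi(K)\le C\lambda$. Lemma~\ref{lem:moment} now gives
\begin{equation}\label{eq:max}
\E Q^*_s(\mu;F)\le n^{C_3s}\,\Z\,\pi(F).
\end{equation}
The constant $C_3$ does not depend on $s$, although how large $n$ must be does.

When computing likelihoods, we treat each carrier as lying exactly at its point $t_b$, and write $\tilde L$ for the result. The actual locations can only increase $G_\delta$ at the event times, because $T_{\min}>h$. They increase $\sum_\delta\int G_\delta\,dA$ by at most $C(s+1)wnh\le1$. Thus $L\ge\tilde L/e$ for every surgery.

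\paragraph{Step 3: two basic moves.}
We first record a consequence of (R2). Suppose that, on $I_b$, we have $G=G_1+M$, with $G,G_1\ge0$, $M$ nondecreasing, and $M\cdot(G_1-y_b)\ge0$. Then
\begin{equation}\label{eq:key}
\ell_b(G)\le\ell_b(G_1)+C_1\lambda .
\end{equation}
Indeed, the sign condition gives $y_b+M\ge0$ and $\log(1+M/G_1)\le\log(1+M/y_b)$. Hence $\ell_b(G)-\ell_b(G_1)\le\ell_b(y_b+M)$, and (R2) applies.

The first move \emph{flattens} a block $I_b$. For each cause, let $[z,z^+]$ be the range between the values of $G$ at the two ends of the block, and let $v$ be the point of this range closest to $y_b$. Split the weight of the atoms in the block as $\eta^-+\eta^+$, the parts that lie below and above level $v$. At the location where $G$ crosses $v$, split all atoms in the same proportion. Now fade the block completely, for all causes together, letting $l$ run from $1$ to $n^3$ and $\zeta$ from $1$ to $0$ for each $l$. Transfer the weight removed from $\eta^-$ to the carrier at $t_{b-1}$, and that removed from $\eta^+$ to the carrier at $t_b$.

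If $\varphi$ denotes the retained fraction of each atom, the cumulative weight on $I_b$ is
\[
G_\varphi(t)=v+(\varphi\eta^+)\big([t_{b-1},t]\big)-(\varphi\eta^-)\big((t,t_b)\big).
\]
Outside $I_b$ it is unchanged. The difference $M=G-G_\varphi=G_{1-\varphi}-v$ is nondecreasing. Where $M>0$ we have $G_\varphi\ge v\ge y_b$, and where $M<0$ we have $G_\varphi\le v\le y_b$. By \eqref{eq:key}, $\tilde L$ never falls below $n^{-DC_1}$ times its initial value. At the end of the move, $G$ equals $v$ on $I_b$.

The second move is a \emph{linear move} between two surgeries that differ only in their carrier weights. By concavity, $\tilde L$ stays above the smaller of its two end values.

Discretize $\zeta$ and the linear moves with mesh $n^{-2}$. A move then has at most $n^5$ steps. Consecutive measures are adjacent through the surgery that takes the larger value of $\zeta$ and of each carrier weight.

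\paragraph{Step 4: repairing a bad configuration.}
Fix an integer $a\ge\max(a_0,2)$ such that $c_1\sqrt a\ge2DC_1+2C_3+1$. For a draw $\mu$, write $z_b=G(t_b)$ for $1\le b\le m$. Set $z_b=0$ for $b\le0$ and $z_b=\infty$ for $b>m$. Let $\mathcal G$ be the set of $\mu\in\Reg$ such that, for every cause,
\begin{equation}\label{eq:good}
z_{j-a}\le y_j\le z_{j+a},\qquad j=1,\dots,m .
\end{equation}
Let $\mathcal B=\Reg\setminus\mathcal G$. For $\mu\in\mathcal B$, take the first cause violating \eqref{eq:good}.

Suppose that $z_b>y_{b+a}$ for some $b$, and take the smallest such $b$. Then $z_{b-1}\le y_{b+a-1}$. Flatten $I_b$ and then $I_{b+1}$. The level of this cause is now $\max(y_b,z_{b-1})\le y_{b+a-1}$ on $I_b$, and $z_b$ on $I_{b+1}$. Lower the latter to $y_{b+a-1}$, by a linear move of weight from $t_b$ to $t_{b+1}$. By (R3) and concavity, this increases $\ell_{b+1}$ by at least $c_1\sqrt a\,\lambda$.

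Otherwise $z_b<y_{b-a}$ for some $b$, and we take the largest such $b$. Flatten $I_b$ and, if $b<m$, also $I_{b+1}$. The levels are now $z_b$ on $I_b$ and $\min(y_{b+1},z_{b+1})\ge y_{b-a+1}$ on $I_{b+1}$. Raise the former to $y_{b-a+1}$, by moving weight from $t_b$ to $t_{b-1}$. If $b=m$, simply add this weight at $t_{m-1}$. Again the gain is at least $c_1\sqrt a\,\lambda$.

In both cases we have a path of $2$--surgeries of $\mu$, with at most $3n^5$ steps. Along it, $L\ge e^{-1}n^{-2DC_1}L(\mu)$. Its end point $\mu^+$ satisfies $L(\mu^+)\ge e^{-1}n^{2C_3+1}L(\mu)$. Lemma~\ref{lem:path}(a), \eqref{eq:sup} and \eqref{eq:max} give
\[
\E_n\big[(g(\mu)-g(\mu^+))^2\ind_{\mathcal B}\big]\le n^C\En(f).
\]
Moreover, for every $F\ge0$,
\begin{equation}\label{eq:drift}
\E_n\big[P_{\mu^+}(F)\ind_{\mathcal B}\big]\le e\,n^{-2C_3-1}\,\Z^{-1}\E Q_2^*(\mu;F)\le\tfrac18\pi(F).
\end{equation}
Taking $F=1$ shows that $\Prob_n(\mathcal B)\le1/8$, so $\Prob_n(\mathcal G)\ge3/8$. Taking $F=(f-u)^2$ and using Jensen's inequality, we obtain
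\begin{equation}\label{eq:bad}
\E_n\big[(g(\mu)-u)^2\ind_{\mathcal B}\big]\le2n^C\En(f)+\tfrac14\pi\big((f-u)^2\big).
\end{equation}

\paragraph{Step 5: connecting two good configurations.}
Let $\mu,\mu'\in\mathcal G$, and use primes for quantities attached to $\mu'$. For $-a\le j\le m+a$, define $W_j$ as follows. It has the atoms of $\mu'$ on the blocks $b\le j-a$, and those of $\mu$ on the blocks $b>j+a$. On the blocks in between, it has only carriers, chosen so that each cause has the constant level
\[
\max(y_b,z'_{j-a})\quad\text{if }b\le j,\qquad\qquad\min(y_b,z_{j+a})\quad\text{if }b>j .
\]
If $j+a\le m$, the last carrier raises the level to $z_{j+a}$. By \eqref{eq:good} these levels are nondecreasing, so all carrier weights are nonnegative. We have $W_{-a}=\mu$ and $W_{m+a}=\mu'$.

Define $W_j^c$ by exchanging $\mu$ and $\mu'$, using an independent set of carrier locations. Apply \eqref{eq:key} on each intermediate block, with $G_1$ the constant level. On the other blocks, the two likelihood factors are only exchanged. Hence
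\begin{equation}\label{eq:swap}
\tilde L(W_j)\,\tilde L(W_j^c)\ge n^{-4aDC_1}L(\mu)L(\mu').
\end{equation}

We pass from $W_j$ to $W_{j+1}$ in three moves. Flatten block $j+a+1$ of $W_j$. Then make a linear move to the measure obtained by flattening block $j-a+1$ of $W_{j+1}$. Finally, run that flattening backwards. Blocks outside $\{1,\dots,m\}$ are ignored. Throughout this stage,
\[
\tilde L\ge n^{-DC_1}\min\{\tilde L(W_j),\tilde L(W_{j+1})\}.
\]

Let $\nu_j$ equal $\mu'$ on the blocks $b\le j$ and $\mu$ on the others, and let $\nu_j^c$ be the opposite hybrid. Put $s=2a+1$. All measures in this stage are $s$--surgeries of $\nu_j$, while $W_j^c$ and $W_{j+1}^c$ are $s$--surgeries of $\nu_j^c$. By \eqref{eq:sup} and \eqref{eq:swap}, every measure in the stage has likelihood at least
\[
n^{-C}L(\mu)L(\mu')\,/\,Q_s^*(\nu_j^c;1).
\]
Lemma~\ref{lem:path}(a) then gives
\[
L(\mu)L(\mu')\big(g(W_j)-g(W_{j+1})\big)^2\le n^C\,Q_s^*(\nu_j;F_f)\,Q_s^*(\nu_j^c;1).
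\]
If $\mu$ and $\mu'$ are independent prior draws, so are $\nu_j$ and $\nu_j^c$. This is because the hierarchical prior has independent restrictions to disjoint time intervals. Take expectations, apply \eqref{eq:max} to both factors, divide by $\Z^2$ and sum over the $m+2a$ stages. For independent posterior draws, we obtain
\begin{equation}\label{eq:goodbound}
\E_n\big[(g(\mu)-g(\mu'))^2\ind_{\mathcal G}(\mu)\ind_{\mathcal G}(\mu')\big]\le n^C\En(f).
\end{equation}

\paragraph{Step 6: conclusion.}
Take $u=\E_n[g(\mu)\mid\mathcal G]$. Then $\E_n[(g(\mu)-u)^2\ind_{\mathcal G}]$ equals the left side of \eqref{eq:goodbound} divided by $2\Prob_n(\mathcal G)\ge3/4$. Together with Lemma~\ref{lem:path}(b) and \eqref{eq:bad}, this gives
\[
\pi\big((f-u)^2\big)\le n^C\En(f)+\tfrac12\pi\big((f-u)^2\big).
\]
So $\Var_\pi f\le2n^C\En(f)$. Since $\bar n\le n^2$, Lemma~\ref{lem:mix} completes the proof. \qed

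\subsection{Proof of Lemma~\ref{lem:regular}}\label{sec:regular}

The event times have a bounded density, so $T_{\min}>n^{-2}$ with probability tending to one. The sum in (R1) has mean $O(\lambda)$ and variance $O(1)$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability tending to one,
\begin{equation}\label{eq:DKW}
\sup_{t\le\tb}|Y(t)/\E_0Y(t)-1|\le\varepsilon:=(\lambda/n)^{1/2},
\end{equation}
where $\E_0$ denotes expectation over the data. This proves (R1).

By construction, $t_*+t_b=\xi\,\bar b^{3/2}$. Here $\bar b=b+b_*$ for some $0\le b_*\le Cm$, and $n\xi^2\asymp\lambda$. The sampling assumption and \eqref{eq:DKW} give
\begin{equation}\label{eq:scales}
y_b\asymp\xi\bar b^{3/2},\qquad y_b-y_{b-l}\asymp\xi\, l\,\bar b^{1/2}\quad(1\le l\le b),\qquad A(I_b)\asymp n\xi\bar b^{1/2}.
\end{equation}
Fix a block and a cause, and use the deterministic clock $du=y_b\,\E_0A(dt)$. In this clock the block has length $U\asymp\bar b^2\lambda$, and $U\le n$. The mean measure of $N_\delta$ is $(G^0/y_b)\,du$, with $1-C/\bar b\le G^0/y_b\le1$. Also, $y_b\,dA/du$ is within $\varepsilon\le C/\bar b$ of $1$.

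\emph{Proof of (R3).} By Bernstein's inequality and a union bound, with probability tending to one,
\[
|N_\delta(I_b)-y_bA(I_b)|\le C\bar b\lambda\qquad\text{for all }b,\delta .
\]
On constant functions, $\ell_b$ has derivative $\{N_\delta(I_b)-vA(I_b)\}/v$ at $v$. Let $a$ be large. For $v\ge y_{b+a-2}$, \eqref{eq:scales} gives
\[
vA(I_b)-N_\delta(I_b)\ge c\lambda a\{\bar b(\bar b+a)\}^{1/2},\qquad\log(y_{b+a-1}/y_{b+a-2})\ge c/(\bar b+a).
\]
The product of these bounds is at least $c\sqrt a\,\lambda$, because $\bar b\ge1$. For $v\le y_{b-a+1}$, we have in the same way
\[
N_\delta(I_b)-vA(I_b)\ge c\lambda a\bar b,\qquad\log(y_{b-a+1}/y_{b-a})\ge c/\bar b .
\]
This proves (R3).

\emph{Proof of (R2).} Let $S$ be $N_\delta$ minus its mean measure, and let $\chi(x)=e^x-1-x$. We have $\ell_b(G)=\ell_b(G\vee y_b)+\ell_b(G\wedge y_b)$. For the first term, put $x=\log\{(G\vee y_b)/y_b\}$. Then
\[
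\ell_b(G\vee y_b)\le\int x\,dS-\int\{(1-\varepsilon)\chi(x)-\varepsilon x\}\,du\le\int x\,dS-\tfrac14\int\chi(x)\,du+C\lambda .
\]
For the second, put $x=1-\{(G\wedge y_b)/y_b\}^{1/2}\in[0,1]$. Use $2\log(1-x)\le-2x$, $\chi(x)\le x^2$ and $U/\bar b^2\le C\lambda$ to get
\[
\ell_b(G\wedge y_b)\le-2\int x\,dS+\int\Big(\frac{Cx}{\bar b}-\frac34x^2\Big)du\le2\Big\{-\int x\,dS-\tfrac14\int\chi(x)\,du\Big\}+C\lambda .
\]
In both cases $x\ge0$ is a nonincreasing function of the distance $u$ from one end of the block. It remains to bound $\pm\int x\,dS-\frac14\int\chi(x)\,du$ uniformly over such $x$, with $x\le1$ for the negative sign.

Replace the sample size by a Poisson variable of mean $n$. Probabilities in the original model are at most $C\sqrt n$ times those in the new one. The process $N_\delta$ is now Poisson, with intensity at most $1$ in the clock $u$.

Consider the intervals $J_i=[2^{-i}U,2^{1-i}U)$, $i\ge1$, stopping when the remaining initial interval has length at most $n^{-4}$. There are $O(\lambda)$ of them. With probability at least $1-n^{-4}$, the initial interval contains no event, and it then contributes at most $1$ to $\pm\int x\,dS$. Let $x_i$ be the value of $x$ at the left end of $J_i$. Let $\xi_i\ge0$ be the supremum of $\pm S$ over initial segments of $J_i$. By monotonicity, $\pm\int_{J_i}x\,dS\le x_i\xi_i$. The interval preceding $J_i$ has length at least $|J_i|/2$, and $x\ge x_i$ on it. Thus the quantity to be bounded is at most
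\[
1+\sum_i\sup_{x\ge0}\Big\{x\xi_i-\frac{|J_i|}8\chi(x)\Big\}\le1+8\sum_i|J_i|\,\chi^*\big(\xi_i/|J_i|\big).
\]
Here $\chi^*(z)=(1+z)\log(1+z)-z$, and we used $\chi^*(8z)\le64\chi^*(z)$.

The variables $|J_i|\chi^*(\xi_i/|J_i|)$ are independent. By Doob's inequality for the exponential martingale, each is stochastically dominated by a standard exponential variable. Their sum is therefore at most $C\lambda$ with probability at least $1-n^{-4}$. A union bound over blocks, causes and signs proves (R2). \qed

\subsection{Proof of Theorem~\ref{th:lower}}

In this proof, constants do not depend on $D$. Let $M=\lfloor n^{1/10^5}\rfloor$, assume $10^4\le D\le M^{1/2}$, and put $m=\lfloor D/100\rfloor$.

\paragraph{The graph.}
Take left vertices $1,\dots,m$ and right vertices $m+1,\dots,2m$. Choose $D$ edges between the two sides, repetitions allowed, so that any set of at least $m/8$ left vertices and any set of at least $m/8$ right vertices are joined by an edge. Such a choice exists: independent uniform edges fail with probability at most $4^m(63/64)^{100m}<1$. We identify causes with edges.

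\paragraph{The data.}
We specify times through the exposure $\alpha(t)=A([0,t])$. Let
\[
\alpha_0=1,\qquad\alpha_v=1+M^6+vM^3\quad(1\le v\le2m),\qquad\alpha_{\rm end}=\alpha_{2m}+M^6,
\]
and let $t_v$ be the time at which $\alpha=\alpha_v$. The cause $\delta=(u,v)$, where $u<v$, has three batches of events:
\begin{center}
\begin{tabular}{lccc}
\hline
time & $t_0$ & $t_u$ & $t_v$\\
target level $y$ & $1$ & $1$ & $1+M^{-2}$\\
number of events $N$ & $\alpha_u-\alpha_0$ & $\alpha_v-\alpha_u$ & $(\alpha_{\rm end}-\alpha_v)(1+M^{-2})$\\
\hline
\end{tabular}
\end{center}
These counts are integers, and their total over all causes is at most $M^7\le n/2$. All other subjects are censored when $\alpha$ reaches $\alpha_{\rm end}$. The real times are obtained by solving $d\alpha=\gamma e^{-\kappa t}Y(t)\,dt$. Since $n/2\le Y\le n$, we have $dt/d\alpha\asymp1/n$. Hence all times are at most $CM^6/n\le\tb$, and $T_{\min}\ge1/(\gamma n)$. The ties may be broken by a small perturbation, since the probabilities below depend continuously on the data.

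Let $\phi(r)=r-1-\log r$. Let $\alpha_\delta^+(x)$ be the exposure at the first batch of cause $\delta$ at or after time $x$, or $\alpha_{\rm end}$ if there is none. By \eqref{eq:loglik}, after normalizing by a constant, $L=\prod_\delta L_\delta$ with
\begin{equation}\label{eq:Ldelta}
-\log L_\delta=\sum_{\text{batches}}N\,\phi\big(G_\delta(t)/y\big)+\int\{\alpha_\delta^+(x)-\alpha(x)\}\,dG_\delta(x)\ \ge\ 0 .
\end{equation}
We use this normalization for $\Z$ too.

The \emph{cell} of a vertex $v$ is the time interval on which $\alpha\in(\alpha_v-M^3,\alpha_v]$. The vertex is \emph{occupied} if some latent location lies in its cell. Let $\mathcal A$ be the set of states in which more than $7m/8$ left vertices are occupied, and define $\mathcal A'$ in the same way on the right. Let $\mathcal N=\mathcal N_1\cup\mathcal N_2$, where
\[
\mathcal N_1=\{\text{some edge has no occupied end}\},\qquad
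\mathcal N_2=\{\text{at least $7m/4-1$ vertices are occupied}\}.
\]

\paragraph{Lower bound for $\mathcal A$ and $\mathcal A'$.}
Consider the following event for the root. For each $v\in\{0,\dots,m\}$, it has exactly one jump of size in $[M^{-10},2M^{-10}]$ in the window $\alpha\in(\alpha_v-1,\alpha_v]$. Its remaining mass before the censoring time is at most $M^{-10}$. The Poisson intensity of each of these boxes is between $c/n$ and $1$, and the remaining mass has mean at most $CM^6/n$. So the event has prior probability at least $(c/n)^{m+1}/2$.

Given such a root, impose three conditions on each cause $\delta=(u,v)$:
\begin{itemize}
\item it has exactly one atom of weight in $[1,1+M^{-4}]$ at the root jump of window $0$;
\item it has exactly one atom of weight in $[M^{-2},M^{-2}+M^{-4}]$ at the root jump of window $u$;
\item its other atoms before the censoring time have total weight at most $M^{-7}$.
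\end{itemize}
The first two boxes have intensity between $cM^{-14}$ and $1$, and the other atoms have mean total weight at most $CmM^{-10}$. So each cause satisfies the conditions with probability at least $cM^{-28}$, independently of the others.

Under these conditions, \eqref{eq:Ldelta} is bounded by a constant. The outer batches contribute $O(M^6M^{-8})$, the middle batch contributes $O(mM^3M^{-4})$, and the integral is $O(1)$. Given such a $\mu$, each of the at least $M^6$ observations in the last batch of $\delta$ chooses the atom in window $u$ with probability at least $M^{-2}/3$. So with probability at least $1/2$, all non--isolated left vertices are occupied. Fewer than $m/8$ left vertices are isolated, so the state is then in $\mathcal A$. The same argument applies on the right, with $v$ in place of $u$. Hence
\begin{equation}\label{eq:lowA}
\Z\min\{\pi(\mathcal A),\pi(\mathcal A')\}\ge n^{-m-1}M^{-30D}.
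\end{equation}

\paragraph{Upper bound for $\mathcal N$.}
Suppose that cause $\delta=(u,v)$ has weight at most $M^{-2}/4$ in the cells of $u$ and $v$. If $G_\delta(t_v)-G_\delta(t_0)\le M^{-2}/2$, then one of the outer batches misses its target by at least $M^{-2}/4$, and \eqref{eq:Ldelta} is at least $cM^2$. Otherwise, weight at least $M^{-2}/4$ lies where $\alpha_\delta^+-\alpha\ge M^3$, and \eqref{eq:Ldelta} is at least $M/4$. In both cases $L\le e^{-cM}$.

Given any $\omega$ in which $u$ and $v$ are unoccupied, (F2) bounds the mean of this weight by $CM^3/n$. It is thus at most $M^{-2}/4$ with conditional probability at least $1/2$. Therefore
\[
\Z\,\pi(\mathcal N_1)\le2De^{-cM}.
\]

Next, $B_0\le M^7$. By (F2), given any $\omega$, with probability at least $c^{2m}$ every occupied cell has root mass at least $M^{-7}$. Under the prior, distinct cells have independent root masses, each of mean at most $CM^3/n$. Markov's inequality and $L\le1$ give
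\[
\Z\,\pi(\mathcal N_2)\le c^{-2m}\,4^m\,(CM^{10}/n)^{\lceil7m/4-1\rceil}\le M^{20m}\,n^{1-7m/4}.
\]
We have $100\le m\le M^{1/2}$ and $D\le101m$. Comparing with \eqref{eq:lowA}, for large $n$,
\begin{equation}\label{eq:neck}
\pi(\mathcal N)\le n^{-m/2}\min\{\pi(\mathcal A),\pi(\mathcal A')\}.
\end{equation}

\paragraph{The bottleneck.}
By the choice of the graph, every state outside $\mathcal N_1$ belongs to $\mathcal A\cup\mathcal A'$. Also $\mathcal A\cap\mathcal A'\subset\mathcal N_2$. By \eqref{eq:neck}, one of the two sets, say $\mathcal A$, has probability at most $5/8$.

An iteration consists of at most $2n$ elementary updates, each acting on one observation or one location. Each preserves $\pi$ and vacates at most one vertex. An elementary update that leaves $\mathcal A$ therefore lands in $\mathcal N$.

Start the chain from $\pi(\cdot\mid\mathcal A)$. The probability that it leaves $\mathcal A$ within $t$ iterations is at most $2nt\,\pi(\mathcal N)/\pi(\mathcal A)$. While this is below $1/8$, the total variation distance from $\pi$ exceeds $1/4$. By convexity, the same holds for some deterministic starting state. Thus
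\[
\tmix\ge n^{m/2-1}/16\ge n^{D/500},
\]
and the theorem holds with $D_0=10^4$ and $c=10^{-6}$. \qed

\subsection{Proof of Theorem~\ref{th:indep}}

The law $\pi$ is a product over causes, and the inequality $\Var_\pi f\le\Gamma\En(f)$ tensorizes. It suffices to prove it for one cause with at least one event, treating the other events as censored. All exponents of $\bar n$ below are absolute constants.

\paragraph{A change of representation.}
The law $\pi$ depends on $\beta$ and $K$ only through $B=\beta+K$. We may therefore replace $K$ by $K'=nB/(n+1)$, and replace the constant $\beta$ in the prior by the function $B/(n+1)$. In this proof, $Q_H$, $L$, $\Z$, $\E$ and adjacency refer to the new representation. The exponential factor in (F1) becomes $e^{-\Theta}$, where
\[
\Theta=\theta\int_0^{\tb}B^\sigma\,\frac{1-(n+1)^{-\sigma}}{\sigma}\,dx\le\theta\log(n+1)\int_0^{\tb}B^\sigma dx,
\]
with the limiting value when $\sigma=0$. Formula \eqref{eq:loglik} holds with the measure $A'$ defined by $A'([x,\tb])=e^{-\kappa x}K'(x)$. This is a positive measure, with an atom of size at least $c$ at $\tb$ and density at most $Cn$ elsewhere. By (F2), Lemma~\ref{lem:path}(b) applies with $\Reg=\{|\mu|\le Cn\}$.

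\paragraph{Waypoints.}
Take the greatest convex minorant of the diagram formed by the points $(A'([0,t)),N([0,t)))$ and its terminal point. This is the usual construction of the isotonic maximum likelihood estimate (Robertson, Wright and Dykstra, 1988). Its linear pieces divide $[0,\tb]$ into $m\le n+1$ blocks $I_b=[t_{b-1},t_b)$, the last one closed, with slopes $0=y_1<\dots<y_m\le Cn$. By construction, $N\ge y_bA'$ on every initial segment of $I_b$, and $N\le y_bA'$ on every final segment.

Let $\ell_b(G)=\int_{I_b}\log G\,dN-\int_{I_b}G\,dA'$. For nondecreasing $G$ and $y\ge y_b$,
\[
\ell_b(G)-\ell_b(G\wedge y)=\int_y^\infty\Big\{\frac{N(I_b\cap\{G>v\})}{v}-A'(I_b\cap\{G>v\})\Big\}\,dv\le0 .
\]
Likewise $\ell_b(G\vee y)\ge\ell_b(G)$ for $y\le y_b$. In particular, $\ell_b(y_b)\ge\ell_b(G)$.

For $\mu,\mu'\in\Reg$, with cumulative weights $G,G'$, define $W_b$ to have cumulative weight
\[
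G'\wedge y_b\ \text{ before }I_b,\qquad y_b\ \text{ on }I_b,\qquad G\vee y_b\ \text{ after }I_b .
\]
Put $W_0=\mu$ and $W_{m+1}=\mu'$, and define $W_b^c$ by exchanging $\mu$ and $\mu'$. The preceding inequalities give
\begin{equation}\label{eq:swap2}
L(W_b)L(W_b^c)\ge L(\mu)L(\mu').
\end{equation}

For $1\le b\le m$, the measure $W_b$ consists of $\mu'$ before some $x'\le t_{b-1}$, of $\mu$ after some $x''\ge t_b$, and of at most two further atoms, at $x'$ and $x''$. Take a grid of mesh at most $h=\bar n^{-3}/3$, containing the $t_b$, with at most $C\bar n^3$ points. Attach to each grid point $x$ a carrier located in $(x-h,x)$, or in $(0,h)$ if $x\le h$. Move all the weight of $W_b$ in the grid cells containing $x'$ and $x''$ to the carriers of their left end points; the point $\tb$ counts as a cell of its own. Since $T_{\min}>2h$, this does not lower the cumulative weight at any event time. It increases the linear term of \eqref{eq:loglik} by at most $Cn^2h\le C$.

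Do the same for $W_b^c$, with independent carriers, and keep the names $W_b$ and $W_b^c$. Then \eqref{eq:swap2} holds up to a constant factor.

\paragraph{Paths.}
Join $W_b$ to $W_{b+1}$ by linear interpolation, in $C\bar n^2$ steps so that consecutive measures are adjacent through their maximum. By concavity, the likelihood stays above the smaller of its end values. Let $\nu_b$ equal $\mu'$ on $I_1\cup\dots\cup I_b$ and $\mu$ elsewhere, and let $\nu_b^c$ be the opposite hybrid. Every measure on this segment, and every maximum of two consecutive ones, has the form
\begin{equation}\label{eq:form}
\varphi\,\nu_b+\text{at most four carriers of weight at most }Cn .
\end{equation}
Here $\varphi:[0,\tb]\to[0,1]$ is a step function with at most four jumps, all at grid points. The measures $W_b^c$ and $W_{b+1}^c$ have the same form, with $\nu_b^c$ in place of $\nu_b$.

For nonrandom parameters and a prior draw in place of $\nu_b$, a measure $H$ of the form \eqref{eq:form} satisfies
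\[
\E Q_H(F)\le C\bar n^{\,C}e^{\Theta}\,\Z\,\pi(F).
\]
This is proved as Lemma~\ref{lem:moment}, with three changes. The ratio of the exponential factors is at most $e^\Theta$. Multiplying jumps by $\varphi\le1$ decreases the jump intensity, and hence every cumulant. Finally, a carrier of any mass $s$ satisfies
\[
s^qe^{-K's}\le q!\,(K')^{-q}\le e\,q!\,B^{-q},\qquad q\le n,
\]
so no factor $e^{\beta w}$ arises.

Round the values of $\varphi$ and the carrier weights up to a mesh $c\bar n^{-2}$, and sum over the at most $C\bar n^{\,C}$ rounded choices. As in \eqref{eq:sup}, this gives a function $Q^*(\nu;F)$ which dominates $Q_H(F)$ for all $H$ of the form \eqref{eq:form}, whenever $|\nu|\le Cn$. It satisfies $\E Q^*(\mu;F)\le C\bar n^{\,C}e^\Theta\Z\pi(F)$. By Lemma~\ref{lem:path}(a) and \eqref{eq:swap2},
\[
L(\mu)L(\mu')\big(g(W_b)-g(W_{b+1})\big)^2\le C\bar n^{\,C}\,Q^*(\nu_b;F_f)\,Q^*(\nu_b^c;1).
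\]
Under the prior, $\nu_b$ and $\nu_b^c$ are independent prior draws. Taking expectations and summing over $b$ gives
\[
\E_n\big[(g(\mu)-g(\mu'))^2\ind_\Reg(\mu)\ind_\Reg(\mu')\big]\le C\bar n^{\,C}e^{2\Theta}\En(f).
\]
Since $\Prob_n(\Reg)\ge1/2$, Lemma~\ref{lem:path}(b) with $u=\E_n[g(\mu)\mid\Reg]$ gives $\Var_\pi f\le C\bar n^{\,C}e^{2\Theta}\En(f)$. Lemma~\ref{lem:mix} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:sep}}

Take the dataset of Theorem~\ref{th:lower} with $D=\lfloor n^c\rfloor$. Then $n^{cD}\ge\exp(n^c)$ for large $n$. For this dataset $\bar n\le Cn$ and $K\le CM^6$, and $K$ vanishes beyond time $CM^6/n$. Hence $\int_0^{\tb}B^\sigma dx\le\beta^\sigma\tb+1$ for large $n$, and Theorem~\ref{th:indep} gives the polynomial bound. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ascolani, F., P. Manildo and G. Zanella (2026). A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

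Camerlenghi, F., A. Lijoi and I. Pr\"unster (2021). Survival analysis via hierarchically dependent mixture hazards. \emph{Ann. Statist.} 49, 863--884.

Del Sole, C., A. Lijoi and I. Pr\"unster (2026). Principled estimation and prediction with competing risks: a Bayesian nonparametric approach. arXiv:2604.26559.

Dyer, M., A. Frieze and M. Jerrum (2002). On counting independent sets in sparse graphs. \emph{SIAM J. Comput.} 31, 1527--1541.

Dykstra, R. L. and P. Laud (1981). A Bayesian nonparametric approach to reliability. \emph{Ann. Statist.} 9, 356--367.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

Franzolini, B. and F. Gaffi (2026). Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878.

Gaitonde, J. and E. Mossel (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

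Ho, M.-W. (2006). A Bayes method for a monotone hazard rate via S-paths. \emph{Ann. Statist.} 34, 820--836.

Ishwaran, H. and L. F. James (2004). Computational methods for multiplicative intensity models using weighted gamma processes. \emph{J. Amer. Statist. Assoc.} 99, 175--190.

James, L. F. (2005). Bayesian Poisson process partition calculus with an application to Bayesian L\'evy moving averages. \emph{Ann. Statist.} 33, 1771--1799.

Jerrum, M. and A. Sinclair (1989). Approximating the permanent. \emph{SIAM J. Comput.} 18, 1149--1178.

Jonasson, J. (2017). Slow mixing for latent Dirichlet allocation. \emph{Statist. Probab. Lett.} 129, 96--100.

Lo, A. Y. and C.-S. Weng (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. \emph{Ann. Inst. Statist. Math.} 41, 227--245.

Mou, W., N. Ho, M. J. Wainwright, P. L. Bartlett and M. I. Jordan (2019). Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153.

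Petrone, S., G. O. Roberts and J. S. Rosenthal (1999). A note on convergence rates of Gibbs sampling for nonparametric mixtures. \emph{Far East J. Theor. Stat.} 3, 213--225.

Robertson, T., F. T. Wright and R. L. Dykstra (1988). \emph{Order Restricted Statistical Inference}. Wiley.

Teh, Y. W., M. I. Jordan, M. J. Beal and D. M. Blei (2006). Hierarchical Dirichlet processes. \emph{J. Amer. Statist. Assoc.} 101, 1566--1581.

Tosh, C. and S. Dasgupta (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. \emph{Proc. 31st International Conference on Machine Learning}.

\endgroup

\end{document}
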